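# A Short Convergence Proof for Classical and Relaxed Penalty Methods in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalized gradient projection and conditional descent methods of Chryssoverghi, Coletsos and Kokkinis for the optimal control of ordinary differential equations under state constraints. Their convergence theorems are given one short, self-contained proof under the original assumptions: a compact control set, and data continuously differentiable in the state, with integrable bounds. The projection method also requires a convex control set and continuous differentiability in the control. The proof rests on one first-order expansion that is uniform over all relaxed controls. Three examples show the limits of the result.

**Keywords:** Optimal control, state constraints, relaxed controls, penalty method, Armijo rule, uniform differentiability.

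**Mathematics Subject Classification:** 49M05, 49K15

## 1 Introduction

We study a control problem for a nonlinear ordinary differential equation with equality, inequality and pointwise state constraints. Chryssoverghi, Coletsos and Kokkinis [4] proposed two methods for it, one generating classical controls and the other relaxed controls. Their main result [4, Theorem 3.1] and its companion [4, Theorem 3.2] say that, under the assumptions recalled in Section 2, limits of the computed controls are admissible and extremal if the penalty multipliers are bounded. They also say that the multipliers are bounded if the limit is admissible and no admissible control is abnormal.

The proof in [4] takes as given the differentiation formulas, the continuity of the adjoint states, the joint continuity of the derivatives and the compactness of the set of relaxed controls. It then treats the line search and the passage to the limit separately in three situations.

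We prove instead that the difference quotients of the functionals converge *uniformly*, and we use this twice. It bounds the Armijo step from below. It also makes the derivative a uniform limit of continuous functions, hence continuous, which permits the passage to the limit. Both methods are treated at once. We never take limits of adjoint states, projections or search directions, and we do not use compactness of the relaxed controls. Apart from the existence theorem for ordinary differential equations, the tools are Gronwall's inequality, dominated convergence and the weak star sequential compactness of bounded sets of measures on an interval.

The separate devices are known. The adjoint computation is classical (see [9], [10]), as is the fact that uniform differentiability gives a continuous derivative. The sufficient descent argument follows Polak [9]. It is applied in [6] to a relaxed method with smoother data and no state constraints, and [7] analyzes the Armijo rule under a uniform remainder estimate in finite dimensions. We normalize the penalty multipliers as McShane [8] does, and use their signs as in [1], [2]. The test functions of the weak relaxed condition come from [3], [4], and the scaling by $\theta$ in (3.2) comes from [4]. For relaxed limits of algorithms see also [11], and for discretized versions of the two methods see [5].

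## 2 The classical and relaxed problems

Let $I=[0,T]$ and let $U\subset\mathbb R^{d'}$ be compact. For a compact set $K$, a function on $I\times K$ is called *Carathéodory* if it is measurable in $t$, continuous on $K$, and bounded in norm by an integrable function of $t$.

The set $W$ of *classical controls* consists of the measurable maps $w:I\to U$. The set $R$ of *relaxed controls* consists of the weakly measurable maps $r$ from $I$ to the probability measures on $U$. We write
$$h(t,r(t))=\int_U h(t,u)\,r(t)(du).$$
By definition, $r_n\to r$ in $R$ if
$$\int_I h(t,r_n(t))\,dt\to\int_I h(t,r(t))\,dt\quad\text{for every Carathéodory } h \text{ on } I\times U. \tag{2.1}$$
We regard $W$ as a subset of $R$ by means of Dirac measures. Convergence in $L^2$ within $W$ implies (2.1), by dominated convergence along almost everywhere convergent subsequences.

The state $y=y_r$ and the functionals are given by
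$$y'(t)=f(t,y(t),r(t)),\qquad y(0)=y^0\in\mathbb R^d,$$
$$G_l(r)=\bar g_l(y(T))+\int_I g_l(t,y(t),r(t))\,dt\quad(l=0,1,2),\qquad G_3(r)(s)=g_3(s,y(s)).$$
The map $G=(G_0,G_1,G_2,G_3)$ takes values in $E=\mathbb R\times\mathbb R^{m_1}\times\mathbb R^{m_2}\times C(I)^{m_3}$. A control is *admissible* if $G_1(r)=0$, $G_2(r)\le0$ and $G_3(r)\le0$. The classical and relaxed problems minimize $G_0$ over the admissible controls in $W$ and in $R$, respectively.

Our assumptions are those of [4]. The function $f$ is measurable in $t$, continuous in $(y,u)$ and uniformly Lipschitz in $y$, and $|f(t,y,u)|\le\psi(t)(1+|y|)$ with $\psi\in L^1(I)$. By Carathéodory's existence theorem and Gronwall's inequality, every $r$ has a unique state, and all states take values in one closed ball $B$. Put $F=(f,g_0,g_1,g_2)$. We suppose that:

- $F$ and $F_y$ are Carathéodory on $I\times B\times U$;
- $\bar g_l,\bar g_{ly}$ are continuous on $B$, and $g_3,g_{3y}$ are continuous on $I\times B$.

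(The continuity of $g_{3y}$ is used tacitly in [4].)

There are two ways of perturbing a control. For each, we define the *variations* $\sigma$, the perturbed control $V_\alpha(r,\sigma)\in R$ for $\alpha\in(0,1]$, and a function $F^\sigma=(f^\sigma,g_0^\sigma,g_1^\sigma,g_2^\sigma)$.

**Weak case.** Here we also suppose that $U$ is convex and that $F_u$ is Carathéodory on $I\times B\times U$. A variation is a Carathéodory map $\sigma:I\times U\to U$. The measure $V_\alpha(r,\sigma)(t)$ is the image of $r(t)$ under $u\mapsto u+\alpha(\sigma(t,u)-u)$, and
$$F^\sigma(t,y,u)=F_u(t,y,u)(\sigma(t,u)-u).$$
Each $v\in W$ is a variation, independent of $u$, and $V_\alpha(w,v)=w+\alpha(v-w)$ for $w\in W$.

**Strong case.** No further assumption is made. A variation is a control $\sigma\in R$, and
$$V_\alpha(r,\sigma)=(1-\alpha)r+\alpha\sigma,\qquad F^\sigma(t,y,u)=F(t,y,\sigma(t))-F(t,y,u).$$

In both cases, define the adjoint states $z_l$ and the fundamental matrix $Z$ by
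$$z_l'=-z_lf_y-g_{ly},\quad z_l(T)=\bar g_{ly}(y(T)),\qquad Z'=-Zf_y,\quad Z(T)=\mathrm{Id}.$$
Here and below, omitted arguments are $(t,y(t),r(t))$ with $y=y_r$. Define $D(r,\sigma)\in E$ by
$$D_l(r,\sigma)=\int_I(z_lf^\sigma+g_l^\sigma)\,dt\quad(l=0,1,2),$$
$$D_3(r,\sigma)(s)=g_{3y}(s,y(s))Z(s)^{-1}\int_0^sZf^\sigma\,dt .$$

**Theorem 2.1** Under the assumptions of either case:

(i) $G:R\to E$ is bounded and continuous.

(ii) $D$ is bounded and, as $\alpha\to0^+$,
$$G(V_\alpha(r,\sigma))=G(r)+\alpha D(r,\sigma)+o(\alpha)\quad\text{uniformly in } r \text{ and }\sigma. \tag{2.2}$$

(iii) For each variation $\sigma$, the map $D(\cdot,\sigma):R\to E$ is continuous.

**Proof.** Let $\kappa\in L^1(I)$ bound $F$, $F_y$ and, in the weak case, $F_u$. Then $F(t,\cdot,u)$ is $\kappa(t)$-Lipschitz on $B$.

(i) Boundedness is clear. Let $r_n\to r$, with states $y_n$ and $y$, and put
$$e_n(s)=\int_0^s[F(t,y(t),r_n(t))-F(t,y(t),r(t))]\,dt.$$
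By (2.1), $e_n\to0$ pointwise. Since $|e_n'|\le2\kappa$, the $e_n$ are equicontinuous, so $\|e_n\|_\infty\to0$. Moreover,
$$\Big|\int_0^s[F(t,y_n,r_n)-F(t,y,r)]\,dt\Big|\le\|e_n\|_\infty+\int_0^s\kappa|y_n-y|\,dt.$$
The $f$-component of the integral on the left is $y_n(s)-y(s)$, so Gronwall's inequality gives $y_n\to y$ uniformly. The other components then give the convergence of the integrals of the $g_l$. Hence $G(r_n)\to G(r)$.

(ii) All constants and remainders below are uniform in $r$ and $\sigma$. Let $\tilde r=V_\alpha(r,\sigma)$ have state $\tilde y$, and put $\Delta=\tilde y-y$ and $\rho=\max(2,\operatorname{diam}U)$. We have
$$F(t,\tilde y,\tilde r)-F(t,y,r)=[F(t,\tilde y,r)-F(t,y,r)]+\alpha Q(t), \tag{2.3}$$
where $Q=F(t,\tilde y,\sigma)-F(t,\tilde y,r)$ in the strong case, and in the weak case
$$Q=\int_U\int_0^1F_u\big(t,\tilde y,u+\tau\alpha(\sigma(t,u)-u)\big)(\sigma(t,u)-u)\,d\tau\,r(t)(du).$$
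In both cases $|Q|\le\rho\kappa$. Thus $|\Delta'|\le\kappa(|\Delta|+\rho\alpha)$, and Gronwall's inequality gives $\|\Delta\|_\infty\le C\alpha$.

Let $\omega(t,\cdot)$ be the modulus of continuity of $F_y(t,\cdot,\cdot)$ on $B\times U$; in the weak case, take the larger of the moduli of $F_y$ and $F_u$. It is measurable in $t$, being a supremum over a countable dense set of pairs, and $\omega\le2\kappa$. By dominated convergence, $\int_I\omega(t,\varepsilon)\,dt\to0$ as $\varepsilon\to0$.

The bracket in (2.3) differs from $F_y\Delta$ by at most $C\alpha\,\omega(t,C\alpha)$. Also, $|Q-F^\sigma|$ is at most $2C\alpha\kappa(t)$ in the strong case and $\rho\,\omega(t,(C+\rho)\alpha)$ in the weak case. Therefore
$$F(t,\tilde y,\tilde r)-F(t,y,r)=F_y\Delta+\alpha F^\sigma+o(\alpha)\quad\text{in }L^1(I). \tag{2.4}$$

By Gronwall's inequality, $z_l$, $Z$ and $Z^{-1}$ (which solves $X'=f_yX$) are bounded uniformly in $r$. Since $|F^\sigma|\le\rho\kappa$, the map $D$ is bounded. The $f$-component of the left side of (2.4) is $\Delta'$, so the product rule gives, in $L^1(I)$,
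$$(Z\Delta)'=\alpha Zf^\sigma+o(\alpha),$$
$$(z_l\Delta)'+g_l(t,\tilde y,\tilde r)-g_l(t,y,r)=\alpha(z_lf^\sigma+g_l^\sigma)+o(\alpha).$$
Integrate the first relation over $[0,s]$ and the second over $I$, using $\Delta(0)=0$. This yields (2.2), because the uniform continuity of $g_{3y}$ and $\bar g_{ly}$ gives
$$g_3(s,\tilde y(s))-g_3(s,y(s))=g_{3y}(s,y(s))\Delta(s)+o(\alpha)\quad\text{uniformly in }s,$$
$$\bar g_l(\tilde y(T))-\bar g_l(y(T))=z_l(T)\Delta(T)+o(\alpha).$$

(iii) Fix $\sigma$ and $\alpha$. If $h$ is Carathéodory, then $h(t,V_\alpha(r,\sigma)(t))=\tilde h(t,r(t))$, where, according to the case,
$$\tilde h(t,u)=h\big(t,u+\alpha(\sigma(t,u)-u)\big)\quad\text{or}\quad \tilde h(t,u)=(1-\alpha)h(t,u)+\alpha h(t,\sigma(t)).$$
Since $\tilde h$ is Carathéodory, $V_\alpha(\cdot,\sigma)$ is continuous by (2.1). By (i), the quotient $[G(V_\alpha(r,\sigma))-G(r)]/\alpha$ is continuous in $r$. By (ii), $D(\cdot,\sigma)$ is the uniform limit of these quotients, so it is continuous. ∎

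We now recall the extremality conditions. A *multiplier* is an element $\lambda=(\lambda_0,\lambda_1,\lambda_2,\lambda_3)\in E^*$ with $\lambda_0,\lambda_2,\lambda_3\ge0$. Its last component is a vector of measures on $I$, and we put
$$\|\lambda\|=\lambda_0+|\lambda_1|+|\lambda_2|+\sum_{j=1}^{m_3}\int_I 1\,d\lambda_{3j}. \tag{2.5}$$
A control $r$ is *extremal* if some multiplier with $\|\lambda\|=1$ satisfies
$$\langle\lambda,D(r,\sigma)\rangle\ge0\quad\text{for every variation }\sigma, \tag{2.6}$$
$$\langle\lambda_2,G_2(r)\rangle=\langle\lambda_3,G_3(r)\rangle=0. \tag{2.7}$$
It is *abnormal* if this is possible with $\lambda_0=0$.

These are the conditions of [4, Theorem 2.4], where $r$ is called *weakly extremal relaxed* in the weak case and *strongly extremal relaxed* in the strong case. A control $w\in W$ is *weakly extremal classical* if the conditions of the weak case hold for the variations $v\in W$. Since
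$$D(w,\sigma)=D(w,v)\quad\text{for }v(t)=\sigma(t,w(t)), \tag{2.8}$$
the two weak notions agree on $W$, with the same multipliers.

## 3 The classical and relaxed methods

Fix $\gamma>0$, $b,c\in(0,1)$, numbers $\zeta_k\in(0,1]$, positive tolerances $\beta^m\to0$, and nonnegative penalty parameters $M_l^m\to\infty$, $l=1,2,3$. With $a^+$ denoting the componentwise positive part, put
$$G^m(r)=G_0(r)+\tfrac12\Big(M_1^m|G_1(r)|^2+M_2^m|G_2(r)^+|^2+M_3^m\int_I|G_3(r)(s)^+|^2ds\Big),$$
$$\Lambda^m(r)=\big(1,\ M_1^mG_1(r),\ M_2^mG_2(r)^+,\ M_3^mG_3(r)(s)^+ds\big),$$
$$D^m(r,\sigma)=\langle\Lambda^m(r),D(r,\sigma)\rangle .$$
For fixed $m$, both $G^m$ and $\Lambda^m$ are bounded on $R$. The real functions $a^2/2$ and $(a^+)^2/2$ have Lipschitz derivatives, so
$$G^m(\tilde r)-G^m(r)=\langle\Lambda^m(r),G(\tilde r)-G(r)\rangle+O(\|G(\tilde r)-G(r)\|^2).$$
Hence Theorem 2.1(ii) gives, for fixed $m$,
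$$G^m(V_\alpha(r,\sigma))=G^m(r)+\alpha D^m(r,\sigma)+o(\alpha)\quad\text{uniformly in }r\text{ and }\sigma. \tag{3.1}$$

We state the two methods of [4] together. Algorithm 1 (gradient projection) belongs to the weak case, and its iterates $r_k=w_k$ are classical. Algorithm 2 (conditional descent) belongs to the strong case.

**Algorithms 1 and 2**

*Step 1.* Start with $k=0$, $m=1$ and a control $r_0$, in $W$ for Algorithm 1 and in $R$ for Algorithm 2.

*Step 2.* In Algorithm 1, let $\sigma_k$ minimize $D^m(w_k,v)+\frac\gamma2\|v-w_k\|_{L^2}^2$ over $v\in W$. In Algorithm 2, let $\sigma_k$ minimize $D^m(r_k,\sigma)$ over $\sigma\in R$. Put $d_k=D^m(r_k,\sigma_k)$.

*Step 3.* If $|d_k|\le\beta^m$, record $r^m=r_k$ and $\lambda^m=\Lambda^m(r_k)$, increase $m$ by one and return to Step 2.

*Step 4.* Let $\alpha_k$ be the largest $\alpha\in(0,1]$ of the form $c^j\zeta_k$, $j\in\mathbb Z$, such that
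$$G^m(V_\alpha(r_k,\sigma_k))-G^m(r_k)\le\alpha bd_k .$$

*Step 5.* Put $r_{k+1}=V_{\alpha_k}(r_k,\sigma_k)$. In Algorithm 2, any control with no larger value of $G^m$ may be taken instead. Increase $k$ by one and return to Step 2.

As explained in [4], Step 2 is solved pointwise in $t$, by a projection onto $U$ or a minimization over $U$. If Step 3 is repeated forever at one value of $k$, we continue the sequence $(r_k)$ by its last term. Without state constraints this happens only when $d_k=0$, and we then continue $(d_k)$ by zeros.

**Theorem 3.1** Consider Algorithm 1 under the assumptions of the weak case, or Algorithm 2 under those of the strong case, with extremality understood accordingly.

(i) The index $m$ tends to infinity. If there are no state constraints, then $d_k\to0$ and every limit in $R$ of a subsequence of $(r_k)$ is extremal.

(ii) Let a subsequence $(r^m)_{m\in J}$ converge to $r$ in $R$. If $(\lambda^m)_{m\in J}$ is bounded, then $r$ is admissible and extremal, with $\lambda_0>0$.

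(iii) Let $(r^m)_{m\in J}$ converge in $R$ to an admissible control $r$. Then $r$ is extremal, and it is abnormal if $(\lambda^m)_{m\in J}$ is unbounded. In particular, if no admissible control is abnormal, then $(\lambda^m)_{m\in J}$ is bounded.

(iv) For Algorithm 1, statements (i)–(iii) also hold for the classical problem, with convergence in $L^2$ and weak classical extremality. If the whole sequence $(w_k)$ converges in $L^2$, they apply to its limit with $J=\mathbb N$.

**Proof.** (i) Comparing $\sigma_k$ with $r_k$ in Step 2 gives $d_k\le0$. Fix $m$ and $\varepsilon>0$. Choose $\bar\alpha\in(0,1]$ such that the remainder in (3.1) is at most $(1-b)\varepsilon\alpha$ for $\alpha\le\bar\alpha$. If $d_k\le-\varepsilon$, then every $\alpha\in(0,\bar\alpha]$ passes the test in Step 4. One of the numbers $c^j\zeta_k$ lies in $(c\bar\alpha,\bar\alpha]$, so $\alpha_k$ exists, $\alpha_k>c\bar\alpha$, and
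$$G^m(r_{k+1})\le G^m(r_k)-bc\bar\alpha\varepsilon .$$
The functional $G^m$ is bounded, and no step made with it increases it. Hence only finitely many of these steps have $d_k\le-\varepsilon$. Taking $\varepsilon=\beta^m$ shows that every value of $m$ is eventually left. Without state constraints, $G^m=G_0$ for all $m$, and since $\varepsilon$ is arbitrary, $d_k\to0$.

Next, put $A=\frac\gamma2T(\operatorname{diam}U)^2$. At every execution of Step 2,
$$D^m(r_k,\sigma)\ge-\frac{|d_k|}{\theta}-A\theta\quad\text{for all variations }\sigma\text{ and all }\theta\in(0,1]. \tag{3.2}$$
For Algorithm 2 this follows from $D^m(r_k,\sigma)\ge d_k$. For Algorithm 1 we may take $\sigma=v\in W$, by (2.8). Comparing $\sigma_k$ with $w_k+\theta(v-w_k)$ then gives $d_k\le\theta D^m(w_k,v)+A\theta^2$, which is (3.2).

Without state constraints, $D^m=D_0$. If $r_k\to r$ along a subsequence, we let $k\to\infty$ in (3.2), using Theorem 2.1(iii), and then let $\theta\to0$. This gives (2.6) with $\lambda_0=1$.

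(ii) and (iii). We have $\|\lambda^m\|\ge1$. Pass to a subsequence of $J$ along which $\mu^m=\lambda^m/\|\lambda^m\|$ converges weak star to some $\lambda$. If $(\lambda^m)_{m\in J}$ is unbounded, choose it so that also $\|\lambda^m\|\to\infty$. The sign conditions and the expression (2.5) pass to weak star limits, so $\lambda$ is a multiplier with $\|\lambda\|=1$. Its first component $\lambda_0=\lim1/\|\lambda^m\|$ is positive in the bounded case and zero in the unbounded case.

By (3.2), Step 3 and the definition of $\Lambda^m$,
$$\langle\mu^m,D(r^m,\sigma)\rangle\ge-\frac{\beta^m}{\theta}-A\theta,\qquad\langle\mu_l^m,G_l(r^m)\rangle\ge0\quad(l=2,3).$$
By Theorem 2.1, $D(r^m,\sigma)\to D(r,\sigma)$ and $G(r^m)\to G(r)$ in the norm of $E$. Letting $m\to\infty$ and then $\theta\to0$, we obtain (2.6) and $\langle\lambda_l,G_l(r)\rangle\ge0$ for $l=2,3$. If $r$ is admissible, these two numbers are also nonpositive, so (2.7) holds. This proves (iii).

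For (ii), it remains to check admissibility. The quantities $|G_1(r^m)|$, $|G_2(r^m)^+|$ and $\|G_3(r^m)^+\|_{L^1}$ are at most $\|\lambda^m\|/\min_lM_l^m$, which tends to zero. By Theorem 2.1(i), they vanish at $r$. Since $G_3(r)$ is continuous on $I$, the control $r$ is admissible.

(iv) Convergence in $L^2$ implies convergence in $R$, and the two weak notions of extremality agree on $W$ by (2.8). If $w_k\to w$, then $r^m\to w$, because either the indices $k$ recorded in Step 3 tend to infinity or both sequences end in the same constant term. ∎

For Algorithm 1, this theorem contains all three parts of [4, Theorem 3.1]. For Algorithm 2, it contains both parts of [4, Theorem 3.2]. As in the proofs given there, boundedness of the multipliers refers to the convergent subsequence, with $\lambda_3^m$ measured in $L^1$. The argument gives slightly more than is stated in [4]. With state constraints, $L^2$ convergence is needed only along a subsequence of $(r^m)$, and an admissible limit is extremal without any hypothesis on the multipliers.

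## 4 Examples

Let $T=1$, $U=[-1,1]$, $y'=w$, $y(0)=0$, and write $x=y(1)$. In each example we start Algorithm 1 at $w_0=0$.

**Example 1.** *An admissible limit may have unbounded multipliers.* Take $G_0=x$ and the single constraint $G_1=x^2=0$. Let $x_m$ be the value of $x$ for $r^m$. Applying (3.2) to constant variations gives
$$(1+2M_1^mx_m^3)(v-x_m)\ge-\varepsilon_m\quad\text{for all }v\in[-1,1],$$
with $\varepsilon_m\to0$. The choice $v=0$ shows that $x_m\to0$, so every limit control is admissible. The choices $v=\pm1$ then show that $2M_1^mx_m^3\to-1$, so $\lambda_1^m=M_1^mx_m^2\to\infty$. Thus the last assertion of Theorem 3.1(iii) needs its hypothesis on abnormal controls.

**Example 2.** *The absence of admissible abnormal controls does not make the limit admissible.* Take $G_0=0$ and $G_1=x^2-\frac14$. An admissible control has $x=\pm\frac12$. Then $D_1=2x(v-x)$ takes both signs on constant variations $v$, so the control is not abnormal. However, $D(w_0,\cdot)=0$, so $r^m=0$ for all $m$. This limit is not admissible, and $\lambda_1^m=-M_1^m/4$ is unbounded.

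**Example 3.** *A limit of Algorithm 1 need not be strongly extremal.* Take $G_0=-\int_0^1w^2dt$, with no state constraints. The algorithm stays at $w_0=0$, which is weakly extremal. In the strong case, the constant control $\sigma=1$ gives $D_0(w_0,\sigma)=-1$, so (2.6) fails.
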